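# Sharp Convergence Exponents of the Shrinking Projection Method for Families of Nonexpansive Mappings under a Hölder Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case speed of the shrinking projection method that adds, at each step, one cut for every member of a countable family of nonexpansive mappings. We assume an error bound of order $q\ge1$, and Halpern parameters that vanish or are sufficiently small. In every dimension $d\ge2$, finite or infinite, the worst-case number of steps needed to come within $\varepsilon$ of the nearest common fixed point is $\varepsilon^{-\gamma_d(q)+o(1)}$, with an explicit exponent. For $q=1$ the exponents in dimensions $2,3,4,5,6,\dots$ are $0,\frac12,1,\frac54,\frac32,\dots$, and they tend to $2$. The lower bound uses a fixed, sufficiently large error bound constant and finite families that depend on $\varepsilon$. For $d=3$ and $q=1$, fixed pairs of mappings approach the exponent. We apply the upper bound to systems of equilibrium problems and variational inequalities.

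## 1. Introduction

Throughout, $H$ is a real Hilbert space of dimension $d\in\{2,3,\dots,\infty\}$, and $K\subset H$ is nonempty, closed and convex. We write $F(T)$ for the fixed point set of $T:K\to K$. We call $T$ *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in K$, and *quasi-nonexpansive* if this holds whenever $y\in F(T)$. Given $T_1,T_2,\dots$ with $F=\bigcap_iF(T_i)\ne\emptyset$ and a point $x_0\in K$, we seek the projection $x^*=P_Fx_0$.

The hybrid methods of Haugazeau [1] and Nakajo and Takahashi [2] project $x_0$ onto outer approximations of $F$. Martinez-Yanes and Xu [3] combined this idea with Halpern's iteration. Takahashi, Takeuchi and Kubota [4] introduced the shrinking version, which keeps every cut. Shehu [5] joined these devices and treated a whole family at each step:

$$
\begin{gathered}
C_1=K,\qquad x_n=P_{C_n}x_0,\qquad y_{n,i}=\alpha_{n,i}x_0+(1-\alpha_{n,i})T_ix_n,\\
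C_{n+1}=\bigcap_i\left\{z\in C_n:\|y_{n,i}-z\|^2\le\|x_n-z\|^2+\alpha_{n,i}\big(\|x_0\|^2+2\langle x_n-x_0,z\rangle\big)\right\}.
\end{gathered}\tag{1.1}
$$

The fixed point part of his theorem is the following.

**Theorem 1.1** (Shehu [5]). *If the $T_i$ are nonexpansive, $\alpha_{n,i}\in(0,1)$, and $\lim_n\alpha_{n,i}=0$ for each $i$, then $x_n\to x^*$ in norm.*

This gives no speed. The usual hypothesis under which one asks for a speed is an *error bound of order $q\ge1$*:

$$\operatorname{dist}(x,F)^q\le\kappa\sup_i\|x-T_ix\|\qquad\big(x\in K,\ \|x-x^*\|\le\|x_0-x^*\|\big).\tag{1.2}$$

Rates under such bounds are known for averaged iterations [6] and Halpern iterations [7]. For hybrid methods, the closest published result that we know is the following.

**Theorem 1.2** (Pang [8, Theorem 4.8]). *Let finitely many closed convex sets $F_i\subset\mathbb R^d$ have nonempty intersection $F$, with $\operatorname{dist}(x,F)\le\kappa\max_i\operatorname{dist}(x,F_i)$. Then Haugazeau's method, using a farthest set at each step, satisfies $\|x_n-x^*\|=O(n^{-1/2})$.*

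Pang remarks that keeping more half-spaces should speed up convergence. For cutting-plane methods that keep them all, the standard packing estimate has an exponent that grows linearly with $d$ [9, Proposition 1].

We find the exact worst-case exponent for (1.1). Put

$$
\gamma_d(q)=4q-2-\begin{cases}2^{-(d-2)/2}\cdot 2q,&d\text{ even},\\ 2^{-(d-3)/2}\max\{q+\frac12,\frac{4q}3\},&d\text{ odd},\\ 0,&d=\infty.\end{cases}\tag{1.3}
$$

For finite $d$, this is equivalent to

$$\gamma_2=2q-2,\qquad\gamma_3=\min\{3q-\tfrac52,\tfrac{8q}3-2\},\qquad\gamma_{d+2}=2q-1+\tfrac12\gamma_d.\tag{1.4}$$

Theorem 3.1 shows that, under (1.2) and with sufficiently small parameters, $\|x_n-x^*\|=O(n^{-1/(\gamma_d(q)+\eta)})$ for every $\eta>0$. Theorem 3.2 shows that no smaller exponent can replace $\gamma_d(q)$ in a bound that is uniform over families. For $q=1$ the rates, up to an arbitrarily small power of $n$, are as follows.

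| $d$ | 2 | 3 | 4 | 5 | 6 | 7 | $\infty$ |
|---|---|---|---|---|---|---|---|
| rate | faster than any power | $n^{-2}$ | $n^{-1}$ | $n^{-4/5}$ | $n^{-2/3}$ | $n^{-8/13}$ | $n^{-1/2}$ |

Theorem 3.4 shows that additional cuts can also do harm. In $\mathbb R^3$, adding one redundant nonexpansive mapping can turn the rate $2^{-n}$ into nearly $n^{-2}$.

The upper bound rests on a reduction that removes two dimensions at a time. Its local norms are a time-dependent, dual form of the Macbeath regions used in cap coverings [10, 11]. The lower bound sends the iterates around a curved rim, an idea that appears in Nemirovski's example for Kelley's method [12, Chapter XV].

## 2. Preliminaries

For a nonempty closed convex set $C$,

$$\|x-P_Cx\|^2+\|P_Cx-z\|^2\le\|x-z\|^2\qquad(z\in C).\tag{2.1}$$

If $Tx=x-2v$, the *cut of $T$ at $x$* is

$$\{z:\|Tx-z\|\le\|x-z\|\}=\{z:\langle v,x-z\rangle\ge\|v\|^2\}.$$

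These are the sets intersected in (1.1) when $\alpha_{n,i}=0$.

**Lemma 2.1** (Kirszbraun; see [13]). *Suppose that any two members of a set of pairs $(x,v)\in H\times H$ satisfy*

$$\langle v-v',x-x'\rangle\ge\|v-v'\|^2.\tag{2.2}$$

*Then there is a nonexpansive $T:H\to H$ with $Tx=x-2v$ for all these pairs.*

When $v'=0$, condition (2.2) says that $x'$ lies in the cut at $x$.

We use John's ellipsoid theorem and two standard facts about a convex body $P\subset\mathbb R^k$ with centroid $b$ [14]. First, $P-P\subset(k+1)(P-b)$. Hence a nonnegative affine function $\phi$ on $P$ satisfies $\phi(b)\ge\max_P\phi/(k+1)$. Second, the points of $P$ within distance $s$ of $\partial P$ have volume $O_k(s(\operatorname{diam}P)^{k-1})$.

For a finite sequence $z=(z_n)$, put

$$V(z)=\max_{n_1<n_2<\cdots}\sum_l\|z_{n_{l+1}}-z_{n_l}\|^2,\qquad J(z)=\operatorname{diam}(z)\max_n\|z_{n+1}-z_n\|.$$

The numbers $V_n=V(z_1,\dots,z_n)$ satisfy

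$$V_m-V_n\ge\|z_m-z_n\|^2\quad(m>n),\qquad V_{n+1}-V_n\le2J(z).\tag{2.3}$$

For the second inequality, replace $z_{n+1}$ by $z_n$ in an optimal sum.

**Definition 2.2.** Let $0<\delta\le w\le R$. A *$(\delta,w,R)$-chain* is a finite sequence $(z_n)$ of diameter at most $R$ for which there are vectors $\nu_n$ with $\|\nu_n\|\le1$ and

$$\langle\nu_n,z_m-z_n\rangle\le-\delta\quad(m>n),\qquad\langle\nu_n,z_m-z_n\rangle\le w\quad(m<n).$$

It is *short* if $V(z)\le R^2$. For fixed $w$ and $R$, let $N_k(\delta)$ be the largest number of terms of a short chain in $\mathbb R^k$.

Both notions pass to subsequences. They also pass to the orthogonal projection onto a subspace containing all the $\nu_n$.

**Lemma 2.3.** *Put*

$$\Phi_1=\frac w\delta,\qquad\Phi_2=\min\left\{\frac{wR^{1/2}}{\delta^{3/2}},\frac{(wR)^{2/3}}{\delta^{4/3}}\right\},\qquad\Phi_{k+2}=\frac R\delta\,\Phi_k^{1/2}.$$

*For every $k\ge1$ and $\eta>0$, we have $N_k(\delta)\le C_{k,\eta}(R/\delta)^\eta\Phi_k$.*

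*Proof.* Implied constants depend only on $k$. Let $\Lambda=1+\log(R/\delta)$. Shortness is not assumed until Step 5.

*Step 1: local norms.* Fix a chain and a number $D\in[\delta,w]$, and put $M=D/\delta$. Define

$$\Gamma_n=\{\nu:\|\nu\|\le1,\ \langle\nu,z_m-z_n\rangle\le D\ (m>n),\ \langle\nu,z_m-z_n\rangle\le w\ (m<n)\},$$

$$|z|_n=D^{-1}\max_{\nu\in\Gamma_n}|\langle\nu,z\rangle|.$$

The convex body $\Gamma_n$ contains $\nu_n$ and the ball of radius $D/R$ about $0$. By John's theorem, in an orthonormal basis $(e_i)$ depending on $n$,

$$D|z|_n\asymp\Big(\sum_i\theta_i^2\langle z,e_i\rangle^2\Big)^{1/2},\qquad1\ge\theta_1\ge\dots\ge\theta_k\gtrsim D/R,\tag{2.4}$$

where the $\theta_i$ are powers of two. There are $O(\Lambda^k)$ possible tuples $(\theta_i)$. Let $I$ be the set of indices with one given tuple. Put $g_i=\delta/\theta_i$, so that $g_i\lesssim R$.

Let $\nu\in\Gamma_n$ and $s=\langle\nu,z_n-z_m\rangle$. The definitions give $s\ge-w$ and $\nu\in\frac{w+s_+}D\Gamma_m$. If $m\ge n$, they give $s\ge-D$ and $\nu\in(1+s_+/D)\Gamma_m$. Consequently

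$$|\cdot|_n\le(1+|z_m-z_n|_n)\,|\cdot|_m\qquad(m>n).\tag{2.5}$$

They also show that, for $\nu\in\Gamma_n$ and $|z-z_m|_m\le1$,

$$\langle\nu,z-z_n\rangle\le2w\ \text{ for all }m,\qquad\langle\nu,z-z_n\rangle\le2D\ \text{ if }m\ge n.\tag{2.6}$$

For $n<m$ in $I$, call $m$ a *neighbor* of $n$ if $|z_m-z_n|_n\le4(k+1)$. The unit balls of the two norms have comparable volumes. So (2.5) implies $A^{-1}|\cdot|_n\le|\cdot|_m\le A|\cdot|_n$ for neighbors, with $A=A(k)\ge1$.

Define the cells

$$Z_n=\{z:|z-z_n|_n\le1/(4A^2M)\}.$$

They are disjoint. Indeed, for $n<m$ the vector $\nu_n$ shows that $r=|z_m-z_n|_n\ge1/M$. A common point would give $r\le(2+r)/(4M)$ by (2.5), which is impossible. Comparing volumes, we find that every index has $O(M^k)$ neighbors.

*Step 2: packing.* Let $I'\subset I$ index a set of diameter at most $\rho$, and let $w'\ge\delta$. Suppose that

$$\langle\nu,z-z_n\rangle\le2w'\qquad(n,m\in I',\ \nu\in\Gamma_n,\ z\in Z_m).$$

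We claim that

$$|I'|\lesssim\frac{w'}\delta\prod_{i=2}^k\max\{1,\rho/g_i\}.\tag{2.7}$$

The part of $Z_n$ within distance $\rho$ of $z_n$ has volume $\gtrsim\prod_i\min\{g_i,\rho\}$. Let $P$ be the convex hull of these parts for $n\in I'$. Its diameter is at most $3\rho$.

Some $\nu\in\Gamma_n$ has norm $\gtrsim\theta_1$. The function $\langle\nu,z-z_n\rangle$ is at least $-\delta$ on $Z_n$ and at most $2w'$ on $P$. Thus each part lies within $O(w'g_1/\delta)$ of $\partial P$. Their total volume is therefore $\lesssim(w'/\delta)\min\{g_1,\rho\}\rho^{k-1}$, which proves (2.7).

*Step 3: thinning and projection.* Let $b_n$ be the centroid of $\Gamma_n$, and put $\Gamma_n'=\frac12(b_n+\Gamma_n)\subset\Gamma_n$. Suppose that $m>n$ in $I$ is not a neighbor of $n$. The affine function $\nu\mapsto D-\langle\nu,z_m-z_n\rangle$ is nonnegative on $\Gamma_n$, with maximum at least $4(k+1)D$. It is therefore at least $2D$ on $\Gamma_n'$.

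Hence a subset of $I$ without neighboring pairs gives a $(D,w,R)$-chain, for every choice of normals in the sets $\Gamma'_n$. Suppose that each index of $I'\subset I$ has at most $B$ neighbors in $I'$. By repeatedly keeping the first remaining index and deleting its neighbors, we obtain such a subset of size at least $|I'|/(B+1)$.

Let $1\le j<k$ and $\pi_j=\theta_2\cdots\theta_{j+1}$. We show that a uniformly random linear subspace of codimension $j$ meets $\Gamma'_n$ with probability $\gtrsim\pi_j$.

By the centroid inclusion, $\Gamma'_n$ contains the vectors $b_n\pm c\theta_ie_i$ for some $c=c(k)>0$. By multilinearity, some choice of signs gives $j+1$ of them whose exterior product has norm $\gtrsim\theta_1\pi_j$. Their lengths are $O(\theta_1)$. Their cone thus has solid angle $\gtrsim\pi_j/\theta_1^j\ge\pi_j$ in their span. The random subspace meets this span in a uniformly random line, which proves the probability estimate.

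Now thin $I$ and average over subspaces. We obtain a subsequence with

$$\gtrsim M^{-k}|I|\pi_j\tag{2.8}$$

terms that projects to a $(\delta,w,R)$-chain in dimension $k-j$.

*Step 4: dimensions one and two.* Take $D=\delta$. By (2.6), estimate (2.7) applies to $I$ with $w'=w$ and $\rho=R$. For $k=1$, summing over tuples shows that every chain has $O(\Lambda w/\delta)$ terms.

For $k=2$, (2.7) gives $|I|\lesssim wR\theta_2/\delta^2$, while (2.8) gives $|I|\theta_2\lesssim\Lambda w/\delta$. Multiply these estimates and sum over tuples. Every planar chain then has $O(\Lambda^3wR^{1/2}\delta^{-3/2})$ terms. In particular, for $j=1,2$, every chain in $\mathbb R^j$ has

$$O\big(\Lambda^3(R/\delta)^{(j+1)/2}\big)\tag{2.9}$$

terms.

*Step 5: a recursion for short chains.* Let the chain be short, and let $D\in[\delta,w]$ be arbitrary. Take $j=1$ if $k=2$, and $j=2$ if $k\ge3$. Put $\rho=c_1g_{j+1}$, with a small constant $c_1=c_1(k)$ chosen below.

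Divide the sequence into consecutive blocks. Start a new block whenever a term is farther than $\rho/2$ from the first term of the current block. The blocks have diameter at most $\rho$. Shortness bounds their number by $1+4R^2/\rho^2\lesssim R^2/g_{j+1}^2$.

Let $I_1$ consist of those $n\in I$ for which $Z_n\subset\{z:|z-z_m|_m\le1\}$ for some $m$ in a later block. If $D=w$, put $I_1=I$ instead. In either case, (2.6) allows us to apply (2.7), with $w'=D$, to the indices of $I_1$ in one block. There are $O(Mg_{j+1}/g_2)$ of them. Hence

$$|I_1|\lesssim\frac{MR^2}{g_2g_{j+1}}=M(R/\delta)^2\pi_j^{2/j}.$$

By (2.8), also $|I_1|\pi_j\lesssim M^kN_{k-j}(\delta)$. Eliminating $\pi_j$ gives

$$|I_1|\lesssim M^k\big[(R/\delta)^jN_{k-j}(\delta)\big]^{2/(j+2)}.$$

Next, fix $n\in I_2=I\setminus I_1$. Split its neighbors in $I_2$ into $O(1)$ groups of $|\cdot|_n$-diameter at most $1/(2A)$. If $m<m'$ belong to one group, then $Z_m\subset\{z:|z-z_{m'}|_{m'}\le1\}$. Since $m\notin I_1$, each group lies in one block. Its Euclidean diameter is therefore at most $\rho$.

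Use the basis in (2.4) belonging to $n$. For $m$ in the group, equivalence of the norms shows that the vector $(\langle\nu_m,e_i\rangle/\theta_i)_i$ has length $O(1)$. The coordinates $i>j$ thus contribute $O(\theta_{j+1}\rho)=O(c_1\delta)$ to $\langle\nu_m,z_{m'}-z_m\rangle$. Choose $c_1$ so that this is at most $\delta/2$ in absolute value.

The points $(\theta_i\langle z_m,e_i\rangle)_{i\le j}$ then form a $(c\delta,CD,CD)$-chain in $\mathbb R^j$. By (2.9), $n$ has $O(\Lambda^3M^{(j+1)/2})$ neighbors in $I_2$. Thinning gives $|I_2|\lesssim\Lambda^3M^{(j+1)/2}N_k(D)$. Summing over tuples, we obtain

$$N_k(\delta)\lesssim\Lambda^{k+3}\left(M^k\big[(R/\delta)^jN_{k-j}(\delta)\big]^{2/(j+2)}+M^{(j+1)/2}N_k(M\delta)\right).\tag{2.10}$$

The last term is absent when $M\delta=w$.

*Step 6: induction on $k$.* Put $\Phi^*=[(R/\delta)^j\Phi_{k-j}]^{2/(j+2)}$. This equals $\Phi_k$ for $k\ge3$, and it is the second expression in $\Phi_2$ for $k=2$. Since $\delta\Phi_{k-j}$ is nonincreasing in $\delta$, so is $\delta^{(j+1)/2}\Phi^*$.

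Take $M=(w/\delta)^{1/p}$ and apply (2.10) at $\delta,M\delta,\dots,M^{p-1}\delta$. The induction hypothesis gives

$$N_k(\delta)\le C_{k,p,\eta}\,\Lambda^{p(k+3)}(R/\delta)^{k/p+\eta/3}\,\Phi^*.$$

Choose $p\ge3k/\eta$ and absorb the logarithms. Together with Step 4, this proves the lemma. ∎

The next lemma supplies the configurations for the lower bound.

**Lemma 2.4.** *Fix a finite $d\ge2$, $q\ge1$ and $\eta>0$. Put $\delta=\varepsilon^{2q}$, $L=\varepsilon^2/\delta$ and $R=\varepsilon/\delta$. For small $\varepsilon$ there are a sequence $(\ell_n,u_n)\in\mathbb R\times\mathbb R^{d-2}$ with $N\ge\varepsilon^{-\gamma_d(q)+\eta}$ terms and weights $m_1,\dots,m_{d-2}$ such that, as $\varepsilon\to0$:*

(i) *$\ell_{n'}-\ell_n+\|u_{n'}-u_n\|^2\ge1$ for $n<n'$;*

(ii) *$0\le\ell_n\le4L$, $m_j\to\infty$, $m_j^2\le R$, and $\max_n|u_n^{(j)}|=o(m_j)$;*

(iii) *each of the sequences $\ell$ and $m_ju^{(j)}$ has $V=o(R^2)$ and $J=o(1/\delta)$.*

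*Proof.* Constants may depend on $d,q,\eta$. It suffices to obtain $\varepsilon^{-\gamma_d+C\eta}\le N\lesssim\varepsilon^{-\gamma_d}$ with $C$ depending only on $d,q$.

*A planar path.* For each real $m\ge1$ we construct a sequence $(a_n,b_n)$ in $[0,m']^2$, from $(0,0)$ to $(m',m')$, where $m'\le m$ is a positive integer. It will have bounded steps, $V\lesssim m^2$, at least $cm^{2-\eta}$ terms, and

$$\max\{a_{n'}-a_n,\ b_{n'}-b_n\}\ge1\qquad(n<n').\tag{2.11}$$

It then also has $O(m^2)$ terms.

Fix an integer $B\ge2$ and begin with $(0,0),(1,1)$. Given a path from corner to corner of $[0,A]\times[0,A']$, take $B$ copies translated by successive multiples of $(2A,0)$. Join consecutive copies by straight segments, sampled at integer first coordinates. Then interchange the two coordinates.

This operation preserves (2.11), and all steps have length at most $2B$. After $2p$ operations, the path lies in a square of side $(2B-1)^p$ and has at least $B^{2p}$ terms. The values of $V$ after successive operations satisfy

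$$V^{(r)}\le BV^{(r-1)}+O_B\big((2B-1)^r\big).$$

Indeed, each connecting segment contributes at most its squared length, and at most $2B$ increments pass between different pieces. Thus $V^{(r)}=O_B((2B-1)^r)$. Choose $B$ large, and let $m'$ be the largest power of $2B-1$ not exceeding $m$.

*Dimension two.* Take $\ell=0,1,\dots,\lfloor L\rfloor$.

*Dimension three.* Put

$$m_1=\min\{R^{1/2},\delta^{-1/3}\},\qquad\mu=m_1/\log(1/\varepsilon),\qquad m=\min\{L,\mu\}.$$

Take $\lfloor\max\{L,\mu\}/m\rfloor$ copies of the planar path. Translate them by successive multiples of $(2m',2m')$ if $L\ge\mu$, and of $(2m',-2m')$ otherwise. Join them as before, and set $\ell=a+b$ and $u=a-b$.

By (2.11), $\ell_{n'}-\ell_n+|u_{n'}-u_n|\ge2$, which implies (i). Also $0\le\ell\le4L$ and $|u|\le4\mu$. Separating the monotone translations from the motion within each copy and connecting segment gives

$$V(\ell)\lesssim L\mu+L^2,\qquad V(u)\lesssim L\mu+\mu^2,\qquad J(\ell)\lesssim L,\qquad J(u)\lesssim\mu.$$

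Since $m_1^4\le R^2$, $m_1^3\le1/\delta$ and $L/\delta=R^2$, property (iii) follows. The number of terms lies between $cL\mu m^{-\eta}$ and $CL\mu$, and $Lm_1=\varepsilon^{-\gamma_3}$.

*From $d$ to $d+2$.* Put $m=(R^2\varepsilon^{\gamma_d})^{1/4}$. By (1.3), $m$ is a positive power of $1/\varepsilon$, and $m^4\le\min\{R^2,1/\delta\}$. Replace each term by a run in which the old coordinates stay fixed, while two new coordinates trace the planar path with parameter $m/\log(1/\varepsilon)$. Give both new coordinates the weight $m$.

Properties (i) and (ii) persist. The new weighted coordinates have $V=o(\varepsilon^{-\gamma_d}m^4)=o(R^2)$ and $J=o(m^4)$, so (iii) holds. Finally, $\varepsilon^{-\gamma_d}m^2=\varepsilon^{-\gamma_{d+2}}$ by (1.4), which gives the required count. ∎

## 3. Main Results

**Theorem 3.1.** *Let $T_i:K\to K$ be quasi-nonexpansive mappings with $F\neq\emptyset$ that satisfy (1.2). Generate $(x_n)$ by (1.1) with $\alpha_{n,i}\in[0,1)$, and put*

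$$\bar\alpha_n=\sup\{\alpha_{m,i}:n/2\le m\le n,\ i\ge1\}.$$

*For every $\eta>0$ and $n\ge1$,*

$$\|x_n-x^*\|\le Cn^{-1/(\gamma_d(q)+\eta)}+C'\bar\alpha_n^{1/(4q)}.\tag{3.1}$$

*Here $C$ depends only on $d,q,\kappa,\eta$ and $\|x_0-x^*\|$. The constant $C'$ depends only on $q,\kappa,\|x_0-x^*\|$ and $\|x_0\|$.*

*Proof.* Expanding the inequality in (1.1) turns it into

$$\|T_ix_n-z\|^2\le\|x_n-z\|^2+\beta_{n,i},\qquad\beta_{n,i}=\alpha_{n,i}\|x_0-T_ix_n\|^2+\frac{\alpha_{n,i}}{1-\alpha_{n,i}}\|x_n\|^2.$$

Thus each $C_n$ is closed, convex and contains $F$. The case $x_0=x^*$ is trivial, so we rescale to $\|x_0-x^*\|=1$. Put $G_n=1-\|x_n-x_0\|^2$. By (2.1) and the triangle inequality,

$$\|x_n-x^*\|^2\le G_n,\qquad\|x_n-x_m\|^2\le G_n-G_m\ \ (m>n),\qquad\operatorname{dist}(x_n,F)\ge G_n/2.\tag{3.2}$$

Fix $\varepsilon\in(0,1)$. Call $n$ *active* if $G_n>\varepsilon^2$ and $\sup_i\alpha_{n,i}\le c'\varepsilon^{4q}$, where $c'$ is a small constant depending on $q,\kappa,\|x_0\|$.

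For an active $n$, choose $i$ with $r=\|x_n-T_ix_n\|\ge\operatorname{dist}(x_n,F)^q/(2\kappa)$. We have $\|x_0-T_ix_n\|\le2$ and $\|x_n\|\le\|x_0\|+1$, so a suitable $c'$ ensures $\beta_{n,i}\le r^2/2$. Hence

$$\operatorname{dist}(x_n,C_{n+1})\ge r/4\ge c\operatorname{dist}(x_n,F)^q,\qquad c=\min\{1,1/(8\kappa)\}.\tag{3.3}$$

We show that there are $O(\varepsilon^{-\gamma_d-\eta})$ active indices.

Group them according to $\Delta/2<G_n\le\Delta$, with $\Delta$ a power of two. By (3.2) and (3.3), each such step decreases $G$ by $\gtrsim\Delta^{2q}$. The group therefore has $O(\Delta^{1-2q})$ members. Summation settles the case $d=\infty$. For finite $d$, the same estimate disposes of $\Delta>1/4$.

Let $d<\infty$ and $\Delta\le1/4$. Subdivide the group according to $s<\operatorname{dist}(x_n,F)\le2s$, with $s$ a power of two. Then $\Delta/8\le s\le\sqrt\Delta$. There are $O(\log^2(2/\varepsilon))$ classes in all, and we consider one of them.

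Let $\nu_n$ be the unit vector along $x_n-P_{C_{n+1}}x_n$. For indices in the class,

$$\langle\nu_n,x_m-x_n\rangle\le-cs^q\quad(m>n),\qquad\langle\nu_n,x_m-x_n\rangle\le2s\quad(m<n).$$

The second inequality holds because $P_Fx_m\in C_{n+1}$.

We now remove one dimension. Choose coordinates with $x^*=0$ and $x_0=e=(1,0)\in\mathbb R\times\mathbb R^{d-1}$, and write $x_n=(t_n,y_n)$. Since $\|x_n\|\le1/2$, we can write

$$\nu_n=2\lambda_n(e-x_n)+(0,\mu_n),\qquad|\lambda_n|\le1,\quad\|\mu_n\|\le2.$$

Then

$$\langle\nu_n,x_m-x_n\rangle=\lambda_n\big(G_m-G_n+\|x_m-x_n\|^2\big)+\langle\mu_n,y_m-y_n\rangle.$$

For $m>n$, the expression in parentheses lies in $[G_m-G_n,0]$. Put $z_n=(G_n,y_n)$. For every $\lambda\in[1,2]$ we obtain

$$\langle(\lambda,\mu_n),z_m-z_n\rangle\le\begin{cases}-cs^q,&m>n,\\18s,&m<n.\end{cases}\tag{3.4}$$

Moreover, $V(z)\le2\Delta$ by (3.2).

Change the first coordinate $\mu_n^{(1)}$ by at most $cs^q/(2\sqrt\Delta)$, so that its modulus is at least that number. This changes the left side of (3.4) by at most $cs^q/2$. Choose $\lambda\in[1,2)$ of the form $\pm2^j\mu_n^{(1)}$ with $j\in\mathbb Z$.

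There are $O(\log(2/\varepsilon))$ possible factors $\pm2^j$. For each factor, the normals lie in one hyperplane. Divide them by $4$ and project onto that hyperplane. The corresponding points form a short $(cs^q/8,\,5s,\,5\sqrt\Delta)$-chain in dimension $d-1$.

For these parameters, $\Phi_{d-1}$ is nonincreasing in $s$. By (1.4), its value at $s=\Delta/8$ is $O(\Delta^{-\gamma_d/2})=O(\varepsilon^{-\gamma_d})$. Apply Lemma 2.3 with a sufficiently small exponent loss and sum over all classes. This proves the bound on the number of active indices.

Finally, let $\varepsilon$ be the right side of (3.1), with $C$ and $C'$ large. There is nothing to prove if $\varepsilon\ge1$. Otherwise, $G_n>\varepsilon^2$ would make every index in $[n/2,n]$ active, contrary to the count. Hence $\|x_n-x^*\|\le\sqrt{G_n}\le\varepsilon$. ∎

**Theorem 3.2.** *Let $2\le d\le\infty$, $q\ge1$ and $\eta>0$. For every sufficiently small $\varepsilon$, there are a finite family of nonexpansive mappings of $K=H$ and a point $x_0$ such that $\|x_0-x^*\|=1$, condition (1.2) holds with $\kappa=10\cdot40^q$, and the iterates (1.1) with $\alpha_{n,i}=0$ satisfy*

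$$\|x_n-x^*\|>\varepsilon\qquad\text{for all }n\le\varepsilon^{-\gamma_d(q)+\eta}.$$

*The same conclusion holds when $\sup_{n,i}\alpha_{n,i}$ is sufficiently small, depending on the family.*

*Proof.* It suffices to treat finite $d$. For $d=\infty$, use a subspace of large finite dimension and extend the mappings by the identity on its orthogonal complement.

Take the data of Lemma 2.4. All $o(\cdot)$ terms below are uniform in the indices.

*Step 1: the intended iterates.* Write $x=(t,r,y)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$ and $x_0=e=(1,0,0)$. Define

$$Q(x)=\frac2\delta\sum_j\Big(\frac{y^{(j)}}{m_j}\Big)^2,\qquad f(x)=t+r-2\varepsilon+Q(x),$$

$$h(x)=\max\{t,\ f(x),\ t+\|(r,y)\|-3\varepsilon\},\qquad F=\{h\le0\}.$$

Since $0\in F\subset\{t\le0\}$, we have $P_Fe=0$.

Put $y_n^{(j)}=\delta m_ju_n^{(j)}$. By Lemma 2.4(ii), at these points $\|y_n\|=o(\varepsilon)$, $Q=o(\varepsilon)$ and $\nabla Q=o(1)$. Apply (2.3) to each coordinate and use Lemma 2.4(iii). This gives strictly increasing numbers $0=\omega_1<\dots<\omega_N=o(\varepsilon^2)$, with increments $o(\delta)$, such that

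$$\omega_m-\omega_n\ge\delta^2(\ell_m-\ell_n)^2+\|y_m-y_n\|^2\qquad(m>n).$$

Let $G_n=20\varepsilon^2-A\omega_n$, where $A$ is a large absolute constant. Define $\xi_n=(t_n,r_n,y_n)$ near $0$ by

$$1-\|\xi_n-e\|^2=G_n,\qquad f(\xi_n)=G_n-\delta\ell_n.$$

This is possible because $(t,r)\mapsto(2t-t^2-r^2,\,t+r)$ has a Lipschitz inverse near $0$. It follows that

$$r_n=(2+o(1))\varepsilon,\qquad t_n=(12+o(1))\varepsilon^2,\qquad(16-o(1))\varepsilon^2\le f(\xi_n)\le20\varepsilon^2.\tag{3.5}$$

The Lipschitz inverse also gives $\|\xi_n-\xi_m\|^2\le C_0\big(\omega_m-\omega_n+(G_n-G_m)^2\big)$ for $m>n$, with an absolute constant $C_0$. Taking $A=2C_0$, we obtain

$$\|\xi_n-\xi_m\|^2\le G_n-G_m\qquad(m>n).\tag{3.6}$$

Put $a_j(z)=\langle e-\xi_j,z-\xi_j\rangle$ and $H_j=\{a_j\le0\}$. Then $P_{H_j}e=\xi_j$ and $2a_j(\xi_n)=G_n-G_j+\|\xi_n-\xi_j\|^2$. By (3.6),

$$\xi_n\in H_j\quad(n\ge j),\qquad0<a_j(\xi_n)\le G_n-G_j\quad(n<j).\tag{3.7}$$

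Also $F\subset H_j$. Indeed, a point $z=(t,r,y)\in F$ has $t\le0$ and $\|(r,y)\|\le3\varepsilon-t$, so

$$a_j(z)\le3\varepsilon\|(r_j,y_j)\|+\|\xi_j\|^2-t_j=(-2+o(1))\varepsilon^2.$$

Finally, put $\nu_n=\nabla f(\xi_n)$, so that $\|\nu_n\|^2=2+o(1)$. Since $f$ is quadratic, Lemma 2.4(i) gives, for $m>n$,

$$\langle\nu_n,\xi_n-\xi_m\rangle\ge f(\xi_n)-f(\xi_m)+\tfrac12Q(\xi_n-\xi_m)\ge\delta+G_n-G_m.\tag{3.8}$$

*Step 2: a mapping that supplies the error bound.* Let $\theta=20^{-q-1}$ and $\Psi=\theta h_+^{q+1}/(q+1)$. The mapping $T=2\operatorname{prox}_\Psi-I$ is nonexpansive, and $F(T)=F$ [13]. Write $p=\operatorname{prox}_\Psi x$, so that $x-p\in\partial\Psi(p)$.

The identity $h(z+se)=h(z)+s$ gives

$$\|x-p\|\ge\langle x-p,e\rangle=\theta h_+(p)^q\ge\theta\operatorname{dist}(p,F)^q.$$

If $\operatorname{dist}(x,F)\le1$, then $\|x-p\|\le1$. Hence $\operatorname{dist}(x,F)\le2(\|x-p\|/\theta)^{1/q}$. This is (1.2) with the stated $\kappa$.

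Set $\xi_0=e$. We claim that the cut of $T$ at $\xi_n$ contains every $\xi_m$ with $m>n$. At $x=e$ we have $\|e-p\|\le\|\nabla\Psi(e)\|=\theta$, so $h(p)\ge1/2$. The cut contains $\{\Psi\le\Psi(p)\}$, which proves the claim for $n=0$.

For $n\ge1$, (3.5) shows that $h=f>0$ and $\|\nabla f\|\le2$ within distance $\delta/5$ of $\xi_n$. Thus $\|\xi_n-p\|\le\|\nabla\Psi(\xi_n)\|\le\delta/10$, and the cut is $\{z:\langle\nabla f(p),p-z\rangle\ge0\}$. By (3.8),

$$
\begin{aligned}
\langle\nabla f(p),p-\xi_m\rangle&=f(p)-f(\xi_m)+Q(p-\xi_m)\\
&\ge f(\xi_n)-\tfrac\delta5-f(\xi_m)+\tfrac12Q(\xi_n-\xi_m)-Q(p-\xi_n)\\
&\ge\delta-\tfrac\delta5-\tfrac\delta{50}>0.
\end{aligned}
$$

*Step 3: mappings that steer the iterates.* For each $1\le j\le N$, prescribe a displacement $v$ as follows:

- $v=0$ on $F\cup\{\xi_m:m\ge j\}$;
- $v=\sigma_j(e-\xi_j)$ at $\xi_{j-1}$, where $\sigma_j=a_j(\xi_{j-1})/\|e-\xi_j\|^2$;
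- $v=\delta\nu_n/4$ at $\xi_n$, for $1\le n<j-1$;
- $v=e/2$ at $e$, if $j\ge2$.

The resulting cut at $\xi_{j-1}$ is $H_j$. The cut at $e$ in the last item is $\{t\le1/2\}$. The cuts in the third item contain all later $\xi_m$, by (3.8). They also contain $F$, because $\langle\nu_n,\xi_n-z\rangle\ge f(\xi_n)\ge\delta$ for $z\in F$. Thus every prescribed cut contains $F$ and all later points. This verifies (2.2) whenever one displacement is zero.

For two points from the third item, (2.2) holds because the Hessian of $\delta f/4$ lies between $0$ and $I$. For $j\ge2$, (3.7) gives $\sigma_j=o(\delta)$. If one point is $e$ and the other is some $\xi_n$, the two sides of (2.2) are therefore $\frac12+o(1)$ and $\frac14+o(1)$.

It remains to compare $\xi_n$ and $\xi_{j-1}$ for $1\le n<j-1$. By (3.7) and (3.8), the left side of (2.2) is at least

$$\tfrac\delta4(\delta+G_n-G_{j-1})-\sigma_j(G_n-G_j)\ge\tfrac{\delta^2}4-\sigma_j(G_{j-1}-G_j)=\big(\tfrac14-o(1)\big)\delta^2.$$

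The right side is $(\frac18+o(1))\delta^2$. Lemma 2.1 now gives a nonexpansive mapping $S_j$ with the prescribed displacements.

*Step 4: the trajectory.* The family $T,S_1,\dots,S_N$ has common fixed point set $F$. Let $\alpha_{n,i}=0$, and suppose that $x_1=\xi_0,\dots,x_n=\xi_{n-1}$. All cuts made so far contain $\xi_n$, and one of them is $H_n$. Hence $x_{n+1}=\xi_n$. By (3.5), $\|x_n-x^*\|>\varepsilon$ for $n\le N+1$.

For positive parameters, we show by induction that these finitely many iterates converge to the ones above as $\sup\alpha_{n,i}\to0$. Fix $z^\circ\in\operatorname{int}F$. By the induction hypothesis, the cuts whose limiting displacement is nonzero converge as half-spaces. Each therefore eventually contains any given point of the segment $(\xi_n,z^\circ]$.

Every other cut comes from a mapping $S_j$ that fixes both $\xi_n$ and $z^\circ$, so it contains the whole segment. Thus $\limsup\|x_{n+1}-e\|\le\|\xi_n-e\|$. All cluster points of $x_{n+1}$ lie in $H_n$, and so $x_{n+1}\to\xi_n$. ∎

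**Corollary 3.3.** *Fix $2\le d\le\infty$, $q\ge1$ and $\kappa\ge10\cdot40^q$. Consider all countable nonexpansive families and starting points satisfying (1.2) and $\|x_0-x^*\|=1$, and take $\alpha_{n,i}=0$. The largest possible number of indices with $\|x_n-x^*\|>\varepsilon$ is*

$$\varepsilon^{-\gamma_d(q)+o(1)}\qquad(\varepsilon\to0).$$

*The same is true for quasi-nonexpansive families.*

For $d=3$ and $q=1$, two fixed mappings suffice.

**Theorem 3.4.** *For every $p>2$, there are a closed convex set $F\subset\mathbb R^3$, a point $x_0$, and a nonexpansive mapping $S$ with $F\subset F(S)$, such that the following holds for $\alpha_{n,i}=0$. For the family $\{P_F\}$, we have $\|x_n-x^*\|=2^{1-n}$. For the family $\{P_F,S\}$, we have $\|x_n-x^*\|\sim n^{-p}$. Both families satisfy (1.2) with $q=\kappa=1$.*

*Proof.* Choose $b\in(p,2p-2)$ and $A=p(3p+1)+1$. Put

$$F=\{(0,y_1,y_2):y_1\ge0,\ y_2\ge y_1^{b/p}\},\qquad x_0=e=(1,0,0).$$

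Then $x^*=0$, and $P_F$ alone gives $x_n=2^{1-n}e$. For $0<s\le s_0$, with $s_0$ small, define $s^+=s/(1+s)$ and

$$\pi(s)=(0,s^p,s^b),\qquad\nu(s)=(1,\tfrac bps^{b-p},-1),\qquad\xi(s)=\pi(s)+As^{2p}\nu(s).$$

We have $P_F\xi(s)=\pi(s)$. For $s'\le s^+$,

$$\langle\nu(s),\xi(s')-\pi(s)\rangle=-b\int_{s'}^sr^{p-1}(s^{b-p}-r^{b-p})\,dr+O(s^{2p})\le-cs^{b+2}+O(s^{2p})<0.$$

Thus the cut of $P_F$ at $\xi(s)$ contains every such $\xi(s')$. Its cut at $e$ contains the whole curve.

Let $H(s)=\{z:\langle e-\xi(s),z-\xi(s)\rangle\le0\}$. It contains $F$, because the last two coordinates of $\xi(s)$ are positive and $\|\xi(s)\|^2<As^{2p}$. We use the inequalities

$$s^{k-1}(s-s')\le s^k-s'^k\le ks^{k-1}(s-s')\qquad(k\ge1,\ s'\le s).$$

They give

$$\langle e-\xi(s),\xi(s)-\xi(s')\rangle\ge(A-p-o(1))s^{2p-1}(s-s').\tag{3.9}$$

So $H(s)$ contains $\xi(s')$ for $s'\le s$.

Put $v(s)=\xi(s)-P_{H(s^+)}\xi(s)$. Then $v(s)=\sigma(s)(e-\xi(s^+))$, where $\sigma(s)\sim c_0s^{2p+1}$ and $c_0=p(2A-1)$. This asymptotic relation may be differentiated, since $s^k-(s^+)^k$ is $s^{k+1}$ times a function analytic at $0$. Hence

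$$v'(s)=\Big((2p+1+o(1))c_0s^{2p},\ -(3p+1+o(1))c_0s^{3p},\ O(s^{2p+b})\Big).$$

For $s'<s$ it follows that

$$
\begin{aligned}
\langle v(s)-v(s'),\xi(s)-\xi(s')\rangle&\ge\big(A-p(3p+1)-o(1)\big)c_0s^{4p-1}(s-s')^2\\
&\ge\|v(s)-v(s')\|^2.
\end{aligned}
$$

Therefore the pairs $(\xi(s),v(s))$ and $(z,0)$, $z\in F$, satisfy (2.2).

We may add the pair $(e,e-\xi(s_0))$. Its compatibility with $(\xi(s),v(s))$ reads

$$\langle e-\xi(s_0)-v(s),\ \xi(s_0)-\xi(s)+v(s)\rangle\ge0.$$

The first factor has positive inner product with $v(s)$. Its inner product with $\xi(s_0)-\xi(s)$ is nonnegative by (3.9), since $v(s)=o(s_0^p)$.

Let $S$ be given by Lemma 2.1. Its cuts at $e$ and $\xi(s)$ are $H(s_0)$ and $H(s^+)$. Since $P_{H(s)}e=\xi(s)$, induction gives $x_{n+2}=\xi(s_0/(1+ns_0))$. Thus $\|x_n\|\sim n^{-p}$. ∎

**Remark 3.5.** The number of mappings in Theorem 3.2 depends on $\varepsilon$. We do not decide whether a bounded number suffices for all $d$ and $q$. We also do not claim that (3.1) is sharp for a single mapping, or that its second term is optimal.

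## 4. Applications

We return to the full problem of [5], with constant step sizes. For $l=1,2,3$, let $A_l:K\to H$ satisfy

$$\langle A_lx-A_ly,x-y\rangle\ge\beta_l\|A_lx-A_ly\|^2,$$

and let $0<r_l<2\beta_l$. For $l=1,2$, consider the generalized mixed equilibrium problem of finding $x\in K$ with

$$\Theta_l(x,y)+\varphi_l(y)-\varphi_l(x)+\langle A_lx,y-x\rangle\ge0\qquad(y\in K).$$

Assume, as in [5, Lemma 2.1], that the resolvent $R_l:H\to K$ of $(\Theta_l,\varphi_l)$ with parameter $r_l$ is well defined and firmly nonexpansive. Put

$$R_3=P_K,\qquad U_l=R_l(I-r_lA_l),\qquad W=U_3U_2U_1.$$

The fixed points of $U_1$ and $U_2$ solve the two equilibrium problems. Those of $U_3$ solve the variational inequality for $A_3$ on $K$. For nonexpansive $T_i:K\to K$, define

$$\varrho(x)=\max\Big\{\max_l\|x-U_lx\|,\ \sup_i\|x-T_ix\|\Big\},\qquad F=\{\varrho=0\}.$$

Algorithm (3.1) of [5] is then (1.1) applied to the family $(T_iW)$.

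**Theorem 4.1.** *Suppose that $F\ne\emptyset$, and that $\operatorname{dist}(x,F)^q\le\kappa\varrho(x)$ for all $x\in K$ with $\|x-P_Fx_0\|\le\|x_0-P_Fx_0\|$. Then, for every $\eta>0$, this algorithm satisfies*

$$\|x_n-P_Fx_0\|=O\Big(n^{-1/(\gamma_d(2q-1)+\eta)}+\bar\alpha_n^{1/(8q-4)}\Big).$$

*Proof.* Each $U_l$ is averaged [13]. So there is $c>0$ with

$$\|U_lx-z\|^2\le\|x-z\|^2-c\|x-U_lx\|^2\qquad(z\in F).$$

Fix $x\in K$, and put $z=P_Fx$, $s=\|x-z\|$ and $E=\sup_i\|x-T_iWx\|\le2s$. The squared displacements along $x,U_1x,U_2U_1x,Wx$ sum to at most

$$c^{-1}\big(s^2-\|T_1Wx-z\|^2\big)\le2sE/c.$$

Nonexpansiveness and the triangle inequality now give $\varrho(x)\le E+C\sqrt{sE}\le C'\sqrt{sE}$. Hence $\bigcap_iF(T_iW)=F$, and this family satisfies (1.2) with order $2q-1$. Apply Theorem 3.1. ∎

**Remark 4.2.** Let $d<\infty$, and let the family $(T_i)$ be finite. If $K$ and all the $U_l,T_i$ are semialgebraic, the hypothesis of Theorem 4.1 holds for some $q$, by the Łojasiewicz inequality [15, Section 2.6]. If $K$ is polyhedral and these mappings are piecewise affine, it holds with $q=1$, by Robinson's theorem [16] and compactness. The latter case covers solvable systems of inverse-strongly monotone linear complementarity problems. For these systems, the choice $\alpha_{n,i}=2^{-n}$ gives at least the rates tabulated in Section 1, up to an arbitrarily small power of $n$.
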